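# Calibrated filtering: How far token deletion can steer a watermark test without changing its null distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Signature filtering deletes tokens from a text and reruns an unchanged watermark test. Its null calibration is justified by assuming that the deletion rule cannot see the token colors. We ask what a filter can achieve if it reads every color but must still be *calibrated*: given the deleted positions, the retained colors of an unwatermarked text are exactly i.i.d. For KGW watermarks, such filters can make the z-test imitate any detector of the same size. With $s\le n/4$ deletions from $n$ tokens, the worst-case imitation error is $n^{-\Theta(s/n)}$ up to constant factors. Thus $\Theta(n/\log n)$ deletions are necessary and sufficient for any small fixed error. For weak watermarks, an explicit filter approaches Neyman–Pearson power with $O(\sqrt n)$ deletions, whereas color-blind and reveal-then-delete filters gain nothing with $o(n)$. For the continuous scores of Exp watermarks, universal imitation fails. With deletion fraction $\beta$ and size $\alpha$, the recoverable share of a detector's rejections converges to $\alpha^{1-\beta}$ in the worst case. The main tool is a version of the Kahn–Kalai–Linial coalition theorem in which the coalition produces an entire prescribed distribution exactly.

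## 1. Introduction

A statistical watermark detector adds up keyed evidence from the tokens of a text and compares the total with a threshold. Hong, Chen and Yu (2026) proposed to strengthen such detectors by deleting selected tokens and applying the same test to the remainder. The appeal is that the test needs no recalibration. If the deleted set is independent of the hidden colors, the surviving colors keep their null law.

Independence is sufficient for this conclusion, but it is not necessary. Take two tokens, each green with probability $1/2$. Keep the first if their colors agree, and keep the second otherwise. This rule reads both colors. Yet whichever token survives, it is green with probability exactly $1/2$.

This raises a question: *if a filter must preserve the null law exactly, how much control can it have over the verdict?* The requirement looks severe. An auditor who holds the key, and sees both the residual text and the deleted positions, must find the colors of a natural text perfectly random. We show that for green-list watermarks it nevertheless leaves almost complete control, and we determine the number of deletions needed.

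**Research objectives and contributions.** We aim to measure the power of calibrated filters as a function of their deletion budget. The results are as follows.

- *Reach optimal power with few deletions.* An explicit calibrated filter imitates any detector based on a fixed number of block counts using $O(\sqrt n)$ deletions. It approaches the optimal power against weak watermarks, and the order $\sqrt n$ is necessary (Theorem 2 and Corollary 1).
- *Determine the cost of arbitrary detectors.* For KGW, imitation error $\varepsilon$ costs $\Theta(n\log(1/\varepsilon)/\log n)$ deletions. The guarantee holds separately for every color string whose green count is not extreme (Theorem 3).
- *Find the exact limit for continuous scores.* For Exp, the worst-case recoverable share converges to $\alpha^{1-\beta}$ (Theorem 4).
- *Extend the coalition theorem to distributions.* Every distribution on the cube whose density varies by a factor of at most $e^r$ can be produced exactly by rewriting $O(1+rn/\log n)$ coordinates chosen before the input is seen (Theorem 1).

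Sec. 2 reviews earlier work and Sec. 3 fixes the model. Sec. 4 constructs the filters, Sec. 5 states their guarantees, and Sec. 6 works through an example. Sec. 7 discusses implications and limitations. All proofs are in the appendices.

## 2. Related Work

**Watermark detection.** We consider the KGW scheme (Kirchenbauer et al., 2023) and the Exp scheme with its Gamma test (Aaronson and Kirchner, 2022; Fernandez et al., 2023). Stronger detectors usually change the statistic, through entropy weights (Lu et al., 2024), sliding windows (Kirchenbauer et al., 2024), or optimized scores (Li et al., 2025). Sweet (Lee et al., 2024) and signature filtering select tokens instead. Hong et al. (2026) analyze color-blind deletion, which preserves the null law, and color-adaptive deletion, which can destroy it with $\Theta(\sqrt n)$ deletions. We study deletion that is color-adaptive and preserves the null law.

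**Selection without distortion.** Independent filtering (Bourgon et al., 2010) selects hypotheses by a criterion that is independent of the test statistic under the null. Interactive methods reveal data gradually (Lei and Fithian, 2018). Closest to our definition is the *untarnished subgroup* of Cheng, Spector and Janson (2025), a data-dependent subsample that is conditionally i.i.d. Their chiseling procedure obtains one by using only observations that have already been discarded. In our setting, filters of this kind need a linear budget to change the test, while general calibrated filters need order $\sqrt n$. Data-dependent deletion has also been used to thin one Poisson process into another (Angel et al., 2011) and to obtain perfect privacy for Markov sources (Ye et al., 2026).

**Influential coalitions.** Kahn, Kalai and Linial (1988), henceforth KKL, showed that $O(n/\log n)$ coordinates can force any event of constant probability in the Boolean cube, with probability close to one. The tribes example of Ben-Or and Linial (1985) shows that this order is needed. Bourgain, Kahn and Kalai (2014) used random formulas to show that the failure probability can remain polynomially large for coalitions of linear size. Our KGW lower bound adapts their construction.

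Over large alphabets a sublinear coalition can force *some* outcome (Chattopadhyay and Gurumukhani, 2026), but not always a prescribed one (Friedgut, 2004). We use a version of the latter example for Exp. These results concern the probability of one event. Calibration constrains the entire joint law, so Theorem 1 must control all events at once, including exponentially rare ones.

## 3. Preliminaries

**Evidence and detectors.** Fix a text with $n$ scored tokens. Under $\mathcal H_0$ its evidence $X=(X_1,\dots,X_n)$ has law $\mu=\pi^n$. For KGW, $\pi=\mathrm{Ber}(\gamma)$ and
$$Z=\frac{N_g-\gamma n}{\sigma_n},\qquad N_g=\sum_iX_i,\qquad \sigma_n^2=\gamma(1-\gamma)n.$$
For Exp, $\pi=\mathrm{Exp}(1)$ and $Z=\Phi^{-1}(1-p)$, where $p$ is the Gamma-tail p-value of $\sum_iX_i$. When $\pi$ lives on a finite alphabet $\Omega$ with at least two symbols, $\lambda>0$ denotes its smallest mass.

Fix a threshold $z>0$ and put $\alpha=1-\Phi(z)<1/2$. A *detector* is a function $\varphi$ of the evidence, with values in $[0,1]$ and $\mathbb E_\mu\varphi=\alpha$. It rejects $x$ with probability $\varphi(x)$. Unless stated otherwise, probabilities refer to $\mathcal H_0$, and positive constants $c,C$ depend only on $\gamma$ and $z$.

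**Calibrated filters.** A *filter with budget $s$* is a randomized map from $X$ to a set $D\subseteq[n]$ with $|D|\le s$. Let $K=[n]\setminus D$, let $Z'$ be the score of $X_K$, and write
$$F(x)=\mathbb P(Z'\ge z\mid X=x).$$
The filter is *calibrated* if, conditionally on $D$, the vector $X_K$ has law $\pi^K$.

A *peeling* filter repeatedly chooses a token using only the evidence already revealed and independent randomness. It reveals that token's evidence and deletes the token. Peeling filters are calibrated. They include color-blind filters and the analogue of chiseling in our model.

**Proposition 1.** *Let $s\le n/2$.*

*(i) Every calibrated filter with budget $s$ satisfies*
$$\mathbb P(Z'\ge z)=\alpha+O(n^{-1/2}),\qquad \mathbb P_{\rm error}:=\mathbb P(Z'\ge z\mid Z<z)\le\frac{\alpha}{1-\alpha}+O(n^{-1/2}).$$

*(ii) For KGW, every peeling filter with budget $s$ satisfies $\mathbb E(Z'-Z)^2\le5s/n$.*

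Part (i) is the argument of Theorem 5 of Hong et al. (2026), which uses only calibration.

## 4. Method

Our filters combine two operations. One writes a bit into the outcome of the test. The other removes all information about a bit from the residual evidence.

### 4.1 Writing a Verdict by Rank Matching

Let $\Omega$ be finite. Partition $m$ positions into blocks of sizes $m_j$, and fix deletion numbers $t_j\le m_j$. The *profile* of a string lists the count of each symbol in each block. Let $H$ be the profile of the input. Suppose the input comes with a bit $L\sim\mathrm{Ber}(\alpha)$ whose conditional law depends only on $H$.

Let $R$ be the profile left by a trial deletion of $t_j$ uniformly chosen positions from each block $j$. Let $W$ be the event that, in every block with $t_j<m_j$, every count in $H$ and in $R$ is within $\lambda t_j/2$ of its null mean. Let $B$ be the set of residual profiles that the test rejects. Given $N\ge1$, the filter proceeds as follows.

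1. Form $(H_1,L_1,R_1)$ from the real input, and simulate $N-1$ independent null copies $(H_i,L_i,R_i)$.
2. Let $I$ be the set of indices satisfying $W$. Permute the $R_i$, $i\in I$, uniformly among the permutations that maximize the number of agreements between $L_i$ and membership in $B$. Leave the other $R_i$ in place. Call the resulting list $(R_i^*)$.
3. From each block and each symbol, delete a uniformly random set of occurrences so that the residual profile is $R_1^*$.

The use of exchangeable simulations comes from Monte Carlo testing (Dwass, 1957). Reordering a sample to impose dependence comes from Iman and Conover (1982).

**Proposition 2.** *Put $\delta=\mathbb P(W^c)$ and $\eta=|\mathbb P(R\in B)-\alpha|+2\delta+N^{-1/2}$.*

*(i) Step 3 is always feasible, and the filter is calibrated for every $N$.*

*(ii) $\mathbb P(\mathbf 1_B(R_1^*)\ne L)\le\eta$.*

*(iii) If $\delta\le\alpha/2$, then conditionally on any input, bit and trial deletion satisfying $W$, this disagreement has probability at most $C\eta$.*

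### 4.2 Erasing a Verdict

The verdict of a general detector is not a function of a few counts, so rank matching does not apply to it directly. We first delete tokens so that a slightly randomized verdict becomes independent of what remains.

Call a law $\nu$ on $\Omega^n$ *$s$-reachable* if there is a pair $(D,X)$ such that $|D|\le s$, $X\sim\nu$, and the coordinates outside $D$ are i.i.d. $\pi$ given $D$. Equivalently, one chooses $D$ at random, draws an independent string from $\mu$, and rewrites its coordinates in $D$ to obtain a sample from $\nu$.

**Theorem 1.** *Let $\Omega$ be finite and $n\ge2$. If $\nu$ has density $f$ with respect to $\mu$ and $\max f\le e^r\min f$, then $\nu$ is $s$-reachable for*
$$s=\left\lceil\frac{450\,r\,n\ln(1/\lambda)}{\ln n}\right\rceil .$$

Taking $f=\varepsilon+(1-\varepsilon)\mathbf 1_U/\mu(U)$ recovers the KKL coalition theorem for an event $U$.

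We apply Theorem 1 to the two conditional laws of $X$ given the verdict, and delete the union of the two resulting sets. The residual evidence is then i.i.d. under either verdict. Rank matching can now write the verdict into its z-score.

## 5. Asymptotic Power Analysis

### 5.1 Block Detectors and Weak Watermarks

A *$k$-block detector* depends only on the green counts in the blocks of a partition of $[n]$ into $k$ sets. Entropy-weighted detectors with $k$ weight levels are examples.

**Theorem 2.** *For KGW, let $\varphi$ be a $k$-block detector and let $\varepsilon\in(0,1)$. Suppose that*
$$s:=k+\lambda^{-1}\sqrt{2kn\ln(16k/\varepsilon)}\le n/2.$$
*Rank matching with $N=\lceil4/\varepsilon^2\rceil$ gives a calibrated filter with budget $s$ and*
$$\mathbb E_\mu|F-\varphi|\le\varepsilon+Cn^{-1/2}.$$

The filter uses $O(Nn)$ elementary sampling operations and $N$ evaluations of $\varphi$.

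To model a weak watermark, let $Q$ make the colors independent with green probabilities $\gamma+a_i/\sqrt n$. The strengths $a_i\in[0,a]$ are known to the filter, and $a$ is fixed.

**Corollary 1.** *Fix $\varepsilon>0$. For all large $n$, a calibrated filter with budget $O_{a,\varepsilon}(\sqrt n)$ has power against $Q$ at least that of the best detector minus $\varepsilon$. In contrast, peeling filters with budget $o(n)$, and arbitrary filters with budget $o(\sqrt n)$, change the power of the z-test by $o(1)$.*

### 5.2 Arbitrary Detectors

**Theorem 3.** *For KGW, there are constants $c,C>0$ with the following properties.*

*(i) For every integer $s\le n/2$ and every detector $\varphi$, some calibrated filter with budget $s$ satisfies*
$$|F(x)-\varphi(x)|\le Cn^{-cs/n}\quad\text{whenever }|N_g(x)-\gamma n|\le cs,$$
$$F(x)\ge\varphi(x)-Cn^{-cs/n}\quad\text{whenever }N_g(x)\ge\gamma n-cs.$$

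*(ii) For every large $n$ there is a detector $\varphi$ such that every calibrated filter with budget $s\le n/4$ satisfies*
$$\mathbb E_\mu|F-\varphi|\ge c\,n^{-Cs/n}.$$

The strings excluded in (i) have null probability at most $2e^{-2c^2s^2/n}$. Hence, for a small constant $c'>0$, large $n$ and $n^{-c'}\le\varepsilon\le c'$, the least budget that imitates every detector with mean error $\varepsilon$ is
$$\Theta\!\left(\frac{n\log(1/\varepsilon)}{\log n}\right).$$

Because (i) is pointwise, it applies to *every* alternative $Q$, including dependent, localized and edited watermarks:
$$\mathbb E_QF\ \ge\ \mathbb E_Q\varphi-Cn^{-cs/n}-Q(N_g<\gamma n-cs).$$
Suppose each token is green with conditional probability at least $\gamma$ given the earlier colors. Then the last term is at most $e^{-2c^2s^2/n}$. Taking $\varphi$ to be the Neyman–Pearson test shows that the unchanged z-test can reach optimal power, up to $o(1)$, after $o(n)$ calibrated deletions.

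### 5.3 Calibrated Filtering for Exp Watermarks

For $\beta\in(0,1)$ define
$$V_n(\beta)=\inf_{A:\ \mu(A)=\alpha}\ \sup\ \mathbb P(Z'\ge z\mid X\in A),$$
where $A$ is a Borel set and the supremum is over calibrated filters with budget $\lfloor\beta n\rfloor$. This is the share of a detector's null rejections that a filter can always recover.

**Theorem 4.** *For Exp, $\lim_{n\to\infty}V_n(\beta)=\alpha^{1-\beta}$.*

Thus no deletion fraction below one gives universal imitation. At $\alpha=10^{-4}$, a filter allowed to delete half the text recovers only $1\%$ of the rejections of the worst detector. That detector is simple: it rejects when the smallest score is unusually large.

## 6. Evaluation

We illustrate Corollary 1 with limiting powers computed from the central limit theorem. No language-model experiments are reported.

Take $\gamma=1/2$ and $z=4$. Let one tenth of the tokens have strength $a_i=6$ and the rest have $a_i=1.5$. The unfiltered z-score has mean $3.9$. The optimally weighted score has mean $2\sqrt{0.1\cdot36+0.9\cdot2.25}\approx4.74$.

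A color-blind filter that retains a fraction $y$ of the text should keep the strong tokens first. Its score has mean $12\sqrt y$ for $y\le0.1$, and $0.9/\sqrt y+3\sqrt y$ otherwise. This never exceeds $3.9$.

| Procedure | Deletions | Limiting power |
|---|---|---|
| Unfiltered z-test | $0$ | $46\%$ |
| Best color-blind filter | unrestricted | $46\%$ |
| Any peeling filter | $o(n)$ | $46\%$ |
| Rank matching | $O_\varepsilon(\sqrt n)$ | within $\varepsilon$ of optimal |
| Neyman–Pearson test | none | $77\%$ |

## 7. Discussion and implications

### 7.1 Theoretical implications

Color-blindness and calibration are very different restrictions. For KGW, calibration places no asymptotic limit on which detector can be imitated. It determines only the budget: order $\sqrt n$ for block statistics and order $n/\log n$ in general. For Exp it imposes a limit at every deletion fraction. This gives a new sense in which Exp resists filtering better than KGW, as Hong et al. (2026) argued under score secrecy.

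### 7.2 Practical implications

A pipeline that must keep a fixed z-test can still obtain the power of a weighted detector on long texts. The same fact limits what an audit can establish. A standard test and a perfectly calibrated residual do not reveal which decision rule is in force.

For example, apply Theorem 2 to the detector that rejects texts with unusually *few* green tokens. The resulting filter is calibrated, yet it makes the usual upper-tail test flag most of those texts. Its $\mathbb P_{\rm error}$ approaches $\alpha/(1-\alpha)$ as $n\to\infty$ and then $\varepsilon\to0$, so Proposition 1(i) is sharp.

### 7.3 Limitations and future directions

Our filters are randomized and choose positions separately for each text. They are not reusable $n$-gram signatures, and our results do not certify signatures learned from key-dependent counts. We assume the ideal i.i.d. null, which repeated contexts can violate. Our power comparisons concern the post-filter test. Combining it with the unfiltered test gives size at most $2\alpha+O(n^{-1/2})$.

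The constants are too large to give useful guarantees for 200-token texts. The erasing step solves a linear feasibility problem of exponential size. Whether it can be carried out in polynomial time, given oracle access to the detector, remains open.

## Appendix A. Calibration and Rank Matching

### A.1 Proof of Proposition 1

Given $D$, the residual is an i.i.d. sample of size at least $n/2$. The Berry–Esseen theorem gives the first claim for KGW, and the Exp test is exact. The second claim follows from $\mathbb P_{\rm error}\le\mathbb P(Z'\ge z)/\mathbb P(Z<z)$.

For (ii), let $\Delta=\sum_{i\in D}(X_i-\gamma)$. Every filter satisfies
$$Z'-Z=\Big(\frac{\sigma_n}{\sigma_{|K|}}-1\Big)Z-\frac{\Delta}{\sigma_{|K|}}.\tag{1}$$
The coefficient of $Z$ lies in $[0,s/n]$, and $\sigma_{|K|}^2\ge\sigma_n^2/2$. For a peeling filter, $\Delta$ is a martingale stopped after at most $s$ steps, so $\mathbb E\Delta^2\le\gamma(1-\gamma)s$. Hence $\mathbb E(Z'-Z)^2\le2(s/n)^2+4s/n\le5s/n$. ∎

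### A.2 Proof of Proposition 2

(i) If $1\notin I$, then $R_1^*=R_1$ is feasible. If $1\in I$, consider a block with $t_j<m_j$. The count of a symbol $\omega$ in $H_1$ exceeds its count in $R_1^*$ by at least $t_j\pi(\omega)-\lambda t_j\ge0$. The other blocks are deleted entirely.

The list $(L_i,R_i^*)$ is exchangeable, and $(R_i^*)$ is a rearrangement of $(R_i)$. So, for each profile $\rho$,
$$\mathbb P(R_1^*=\rho)=\tfrac1N\,\mathbb E\,\#\{i:R_i=\rho\}=\mathbb P(R=\rho).$$

The law of $(X,D)$ is invariant under permutations within blocks. These permutations preserve the residual profile and act transitively on the possible values of $D$. The residual profile is therefore independent of $D$. The permutations fixing $D$ show that, given $D$ and the profile, all arrangements of the residual are equally likely. Since $R$ has the profile law of an i.i.d. string, the residual is i.i.d. given $D$.

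(ii) The number of disagreements within $I$ is $|S|$, where
$$S=\sum_{i=1}^N\mathbf 1\{i\in I\}\big(L_i-\mathbf 1_B(R_i)\big).$$
The summands are i.i.d. and lie in $[-1,1]$. Their mean has absolute value at most $|\mathbb P(R\in B)-\alpha|+\delta$. Thus $\mathbb E|S|\le N(\eta-\delta)$. On average $N\delta$ indices lie outside $I$. Exchangeability gives the claim.

(iii) Condition on the first triple, with $1\in I$. Then $\mathbb E|S|\le1+N\eta\le2N\eta$. Let $T$ count the indices in $I$ with bit $L_1$. Each simulated index is counted with probability at least $\alpha-\delta\ge\alpha/2$. By Chebyshev's inequality, $T\ge\alpha N/4$ except with probability $C/N$.

Given all the triples, these $T$ indices are treated symmetrically. Index 1 therefore disagrees with probability at most $|S|/T$. The total probability is at most $8\eta/\alpha+C/N$, which is $O(\eta)$. ∎

## Appendix B. Reachable Distributions

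For $d\subseteq[n]$ and $g:\Omega^n\to\mathbb R$, let $g^d(y)$ be the maximum of $g$ over strings that agree with $y$ outside $d$. For a set $U$, define $U^d$ by $\mathbf 1_{U^d}=(\mathbf 1_U)^d$. Then $\{g^d>u\}=\{g>u\}^d$.

### B.1 A duality criterion

**Proposition 3.** *(i) Suppose that for every $g\ge0$ there is $d$ with $|d|\le s$ and $\mathbb E_\mu g^d\ge\mathbb E_\nu g$. Then $\nu$ is $s$-reachable.*

*(ii) Let $w$ be a law on sets of size at most $s$. Suppose that $\sum_dw(d)\,\mathbb E_\mu g^d\ge\mathbb E_\nu g$ for every $g\ge0$. Then $\nu$ is $s$-reachable with $D\sim w$.*

*Proof.* Let $\mathcal P_d$ be the polytope of laws whose marginal outside $d$ is i.i.d. $\pi$. The maximum expectation of $g$ over $\mathcal P_d$ is $\mathbb E_\mu g^d$. The laws described in (i) form the convex hull of $\bigcup_{|d|\le s}\mathcal P_d$, and those in (ii) form $\sum_dw(d)\mathcal P_d$. Both sets are compact and convex. A law outside either set is strictly separated from it by some $g$, which can be made nonnegative by adding a constant. ∎

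### B.2 Influences along a chain of events

Let $\Lambda=\ln n/\ln(1/\lambda)$. For $U\subseteq\Omega^n$, put $v(U)=\mu(U)(1-\mu(U))$ and
$$I_i(U)=\mathbb E\,[q_i(1-q_i)],\qquad q_i=\mu(U\mid X_{[n]\setminus\{i\}}).$$
Then $I_i(U)\le v(U)$ by the law of total variance. Also
$$\mu(U^{\{i\}})\ge\mu(U)+I_i(U),\qquad |I_i(U)-I_i(U')|\le\mu(U\triangle U').\tag{2}$$
The first inequality holds because a fiber with $q_i>0$ gains conditional mass $1-q_i$. The second holds because $q(1-q)$ is 1-Lipschitz on $[0,1]$.

**Proposition 4.** *For every family $\mathcal C$ of events totally ordered by inclusion, there is a probability vector $w$ on $[n]$ such that*
$$\sum_iw_iI_i(U)\ge\frac{\Lambda}{150\,n}\,v(U)\qquad\text{for all }U\in\mathcal C.$$

*Proof.* Call $U$ *diffuse* if $I_i(U)<n^{-1/4}$ for every $i$. We treat diffuse events by the standard KKL argument.

Write $g=\sum_{S\subseteq[n]}g_S$ for the orthogonal (Efron–Stein) decomposition. The general hypercontractivity theorem (O'Donnell, 2014, Chapter 10), with exponents $4/3$ and $2$, states that
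$$\sum_S(\sqrt\lambda/3)^{|S|}\|g_S\|_2^2\le\|g\|_{4/3}^2.$$
Since $\lambda\le1/2$, we have $\sqrt\lambda/3\ge\lambda^3$. Let $h=\mathbf 1_U$ and take $g=h-q_i=\sum_{S\ni i}h_S$. Then $\|g\|_2^2=I_i(U)$ and $\mathbb E|g|^{4/3}\le\mathbb E|g|=2I_i(U)$. For diffuse $U$ this gives
$$\sum_{S\ni i}\lambda^{3|S|}\|h_S\|_2^2\le(2I_i(U))^{3/2}\le3n^{-1/8}I_i(U).$$
Split $v(U)=\sum_{S\ne\emptyset}\|h_S\|_2^2$ at $|S|=\Lambda/48$, and use $\sum_iI_i(U)=\sum_S|S|\,\|h_S\|_2^2$. Since $\lambda^{-3\Lambda/48}=n^{1/16}$,
$$v(U)\le\Big(\frac{48}{\Lambda}+3n^{-1/16}\Big)\sum_iI_i(U)\le\frac{75}{\Lambda}\sum_iI_i(U).\tag{3}$$
The last step uses $n^{-1/16}\le6/\ln n$ and $\Lambda\le\ln n/\ln2$.

We treat the other events using the chain. Partition $[0,1]$ into at most $3n^{1/4}$ intervals of length at most $n^{-1/4}/2$. For each interval containing the measure of a non-diffuse member of $\mathcal C$, choose one such member and one of its coordinates with influence at least $n^{-1/4}$. Let $J$ be the set of chosen coordinates.

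For nested events, $\mu(U\triangle U')=|\mu(U)-\mu(U')|$. By (2), every non-diffuse $U\in\mathcal C$ therefore has $I_i(U)\ge n^{-1/4}/2$ for some $i\in J$.

Let $w$ be the equal mixture of the uniform laws on $[n]$ and on $J$, or the uniform law on $[n]$ if $J$ is empty. Inequality (3) proves the claim for diffuse events. For the others,
$$\sum_iw_iI_i(U)\ge\frac1{12\sqrt n}\ge\frac{v(U)}{3\sqrt n}\ge\frac{\Lambda\,v(U)}{150\,n}.\qquad∎$$

### B.3 Proof of Theorem 1

For $r\ge0$ let
$$\psi_r(p)=\frac{e^rp}{1-p+e^rp}.$$
This map multiplies odds by $e^r$. It is increasing and concave, and $\psi_r\circ\psi_{r'}=\psi_{r+r'}$. For $g\ge0$ define
$$\Psi_r(g)=\int_0^\infty\psi_r\big(\mu\{g>u\}\big)\,du.$$
The hypothesis on $f$ gives $\nu(U)\le\psi_r(\mu(U))$ for every $U$. Hence $\mathbb E_\nu g\le\Psi_r(g)$. Also $\Psi_0(g)=\mathbb E_\mu g$.

Put $\theta=\Lambda/(450n)$. We claim that for every $g\ge0$ and $b\ge0$, some coordinate $i$ satisfies
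$$\Psi_b(g^{\{i\}})\ge\Psi_{b+\theta}(g).\tag{4}$$

Apply Proposition 4 to the level sets of $g$. Fix a level set $U$ with $p=\mu(U)\in(0,1)$, and write $v=p(1-p)$ and $P=\psi_b(p)$. The odds of $p+v$ equal $p(2-p)/(1-p)^2$, which is at least twice the odds of $p$. Therefore
$$\psi_b(p+v)-P\ge\frac{2P}{1+P}-P\ge\frac{P(1-P)}2.$$
By (2), concavity, and $I_i(U)\le v$,
$$\sum_iw_i\,\psi_b\big(\mu(U^{\{i\}})\big)\ \ge\ P+\sum_iw_i\frac{I_i(U)}v\cdot\frac{P(1-P)}2\ \ge\ P+\frac{\Lambda}{300n}P(1-P).$$
On the other hand,
$$\psi_{b+\theta}(p)=\psi_\theta(P)\le P+(e^\theta-1)P(1-P),$$
and $e^\theta-1\le3\theta/2=\Lambda/(300n)$. So the weighted average above is at least $\psi_{b+\theta}(p)$. This also holds when $p\in\{0,1\}$. Integrating over levels gives $\sum_iw_i\Psi_b(g^{\{i\}})\ge\Psi_{b+\theta}(g)$, which proves (4).

Let $s=\lceil r/\theta\rceil$. Apply (4) with $b=(s-1)\theta,\dots,\theta,0$ in turn, each time to the function produced by the previous step. We obtain a set $d$ with $|d|\le s$ and
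$$\mathbb E_\mu g^d\ge\Psi_{s\theta}(g)\ge\Psi_r(g)\ge\mathbb E_\nu g.$$
Proposition 3(i) completes the proof. ∎

## Appendix C. Power Analysis for Calibrated Filtering

We use Hoeffding's (1963) inequality: a sum of $m$ independent bits deviates from its mean by more than $u$ with probability at most $2e^{-2u^2/m}$. The same bound holds for $m$ draws without replacement.

### C.1 Proofs of Theorem 2 and Corollary 1

Draw $L\sim\mathrm{Ber}(\varphi(X))$ and set
$$t_j=\min\Big\{m_j,\ \big\lceil\lambda^{-1}\sqrt{2m_j\ln(16k/\varepsilon)}\big\rceil\Big\}.$$
Cauchy–Schwarz gives $\sum_jt_j\le s$. The event $W$ constrains at most $2k$ green counts, and each violates its constraint with probability at most $\varepsilon/(8k)$. Thus $\delta\le\varepsilon/4$. Berry–Esseen gives $|\mathbb P(R\in B)-\alpha|\le Cn^{-1/2}$. Since $\mathbb E|F-\varphi|$ is at most the probability that the test disagrees with $L$, Proposition 2 proves Theorem 2.

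For the corollary, note that
$$\mathbb E_\mu\Big(\frac{dQ}{d\mu}\Big)^2=\prod_i\Big(1+\frac{a_i^2}{n\gamma(1-\gamma)}\Big)\le M:=e^{a^2/(\gamma(1-\gamma))}.$$
So for every $u$ with values in $[0,1]$,
$$\mathbb E_Qu\le\sqrt{M\,\mathbb E_\mu u}.\tag{5}$$

Round the $a_i$ down to multiples of $\xi>0$, obtaining a law $\widetilde Q$. For large $n$ we have $\mathrm{KL}(Q\|\widetilde Q)\le C\xi^2$, so the total variation distance is $O(\xi)$. The Neyman–Pearson test for $\widetilde Q$ is a block detector with at most $1+a/\xi$ blocks. Its power against $Q$ is within $O(\xi)$ of optimal. Choose $\xi$ and the error in Theorem 2 small enough, and apply (5) to $|F-\varphi|$.

In both negative cases, $Z'-Z\to0$ in null probability. This follows from Proposition 1(ii) for peeling filters, and from (1) with $|\Delta|\le s$ for arbitrary filters. Since $Z$ is asymptotically normal, the two decisions differ with null probability $o(1)$. Inequality (5) transfers this to $Q$. ∎

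### C.2 Proof of Theorem 3(i)

By enlarging $C$, we may assume that $n$ is large and $s\ge n/\ln n$. Set
$$s_1=\lfloor\lambda s/20\rfloor,\qquad s_0=\lfloor s_1/2\rfloor,\qquad \varepsilon=\alpha^{-1}e^{-s_0\Lambda/(450n)}.$$
Then $\varepsilon\le Cn^{-cs/n}$ for some $c\le\lambda/20$. If $\varepsilon>1$ there is nothing to prove.

*Erasing.* Let $\varphi_\varepsilon=(1-\varepsilon)\varphi+\varepsilon\alpha$. Let $\nu_1$ and $\nu_0$ have densities $\varphi_\varepsilon/\alpha$ and $(1-\varphi_\varepsilon)/(1-\alpha)$. Each density varies by a factor of at most $1/(\varepsilon\alpha)$. By Theorem 1, both laws are $s_0$-reachable.

Take independent witnesses $(D^0,X^0)$ and $(D^1,X^1)$, and an independent bit $L\sim\mathrm{Ber}(\alpha)$. Put $X=X^L$. Let $D_1$ be $D^0\cup D^1$, enlarged by a fixed rule to size $s_1$. Then:

- $X\sim\alpha\nu_1+(1-\alpha)\nu_0=\mu$, and $\mathbb P(L=1\mid X=x)=\varphi_\varepsilon(x)$.
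- $L$ is independent of $D_1$.
- Given $(L,D_1)$, the coordinates outside $D_1$ are i.i.d., because this holds given $(L,D^0,D^1)$.

On input $x$, the filter samples $(L,D_1)$ from their conditional law given $X=x$, and deletes $D_1$.

*Writing.* Apply rank matching to the remaining $m=n-s_1$ tokens. Use one block, the bit $L$, $t=s-s_1$ deletions, and $N=n$. Given $D_1$, the residual is i.i.d. and $L$ is an independent $\mathrm{Ber}(\alpha)$ bit. Proposition 2(i) shows that the final residual is i.i.d. given both deleted sets, and hence given their union. The filter is therefore calibrated.

Put $h=\lambda t/2\ge\lambda s/4$ and $m'=n-s\ge m/2$. Then $\delta\le4e^{-2h^2/n}$, so $\eta=O(n^{-1/2})$.

*Accuracy.* Fix $x$, $L$ and $D_1$. Let $G$ be the green count after erasing, and let $G'$ be the count after the trial deletion. Except with probability at most $2e^{-\lambda^2t/32}$,
$$|G'-Gm'/m|\le h/4.\tag{6}$$

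Suppose $|N_g(x)-\gamma n|\le cs$. Then $|G-\gamma m|\le\lambda s/10\le h/2$, and (6) implies $W$. By Proposition 2(iii), the final decision equals $L$ except with probability $O(n^{-1/2})$. Hence $|F(x)-\varphi(x)|\le\varepsilon+O(n^{-1/2})$.

Suppose only that $N_g(x)\ge\gamma n-cs$. Then $G-\gamma m\ge-h/2$. If (6) holds and $W$ fails, either $G-\gamma m>h$ or $G'-\gamma m'>h$. In both cases $G'-\gamma m'\ge h/4\ge z\sigma_{m'}$. The filter keeps the trial profile when $W$ fails, so the test rejects. When $W$ holds, Proposition 2(iii) applies as before. Thus $F(x)\ge\varphi_\varepsilon(x)-O(n^{-1/2})$.

Finally $n^{-1/2}\le n^{-cs/n}$, which gives both bounds. ∎

### C.3 Proof of Theorem 3(ii)

Fix a color of probability $\lambda$. Put $\ell=\lceil10\ln n\rceil$ and $M=\lfloor\alpha\lambda^{-\ell}\rfloor$. Draw independent uniform $\ell$-subsets $S_1,\dots,S_M$ of $[n]$. Let $Y(x)$ count the $j$ for which $x$ has the fixed color throughout $S_j$. Let $Y_K$ count only those $j$ with $S_j\subseteq K$.

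Expanding over subsets of $S_1$ gives
$$\mathbb E\,\lambda^{-|S_1\cap S_2|}=\mathbb E\sum_{T\subseteq S_1}(\lambda^{-1}-1)^{|T|}\,\mathbf 1\{T\subseteq S_2\}\le\Big(1+\frac{\ell}{\lambda n}\Big)^\ell\le2$$
for large $n$. So the average of $\mathbb E_\mu Y^2$ over the family is at most $\alpha+2\alpha^2\le1$. With probability at least $1/2$, the family has $\mathbb E_\mu Y^2\le2$.

If $|K|\ge n-s$ and $s\le n/4$, then
$$p_K:=\mathbb P(S_1\subseteq K)\ge\Big(1-\frac{4s}{3n}\Big)^\ell\ge\max\{(2/3)^\ell,\ e^{-2\ell s/n}\}.$$
In particular $Mp_K\ge(\alpha/2)(4/3)^\ell\ge n^2$. By Chernoff's bound and a union bound, every $K$ of size at least $3n/4$ contains at least $Mp_K/2$ of the sets, except with probability $2^ne^{-n^2/8}$. Fix a family with both properties.

We have $\mu(Y\ge1)\le M\lambda^\ell\le\alpha$. Let $\varphi=1$ on $\{Y\ge1\}$, and give $\varphi$ the constant value elsewhere that makes its mean $\alpha$.

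Fix $K$ with $|K|\ge n-s$. Conditioning on the colors of $\ell=o(\sqrt n)$ tokens leaves the probability of $Z(X_K)<z$ equal to $\Phi(z)+o(1)\ge1/2$. Therefore
$$\mathbb E_\mu\big[Y_K\mathbf 1\{Z(X_K)<z\}\big]\ge\frac{Mp_K}{2}\cdot\frac{\lambda^\ell}2\ge\frac{\alpha p_K}8.$$
Cauchy–Schwarz and $\mathbb E_\mu Y_K^2\le2$ give
$$\mu\big(Y_K\ge1,\ Z(X_K)<z\big)\ge\frac{\alpha^2p_K^2}{128}\ge\frac{\alpha^2}{128}\,n^{-44s/n}.$$
This event depends only on $X_K$. A calibrated filter therefore satisfies the same bound conditionally on each retained set. Since $Y_K\ge1$ forces $\varphi=1$,
$$\mathbb E_\mu|F-\varphi|\ge\mathbb P(Y\ge1,\ Z'<z)\ge\frac{\alpha^2}{128}\,n^{-44s/n}.\qquad∎$$

### C.4 Proof of Theorem 4

*Upper bound.* Let $u=\ln(1/\alpha)/n$ and $A=\{\min_iX_i\ge u\}$, so that $\mu(A)=\alpha$. For a calibrated filter,
$$\mathbb P(X\in A,\ Z'\ge z)\le\max_{|K|\ge(1-\beta)n}\mu\Big(\min_{i\in K}X_i\ge u,\ Z(X_K)\ge z\Big).$$
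The condition on the minimum has probability $\alpha^{|K|/n}\le\alpha^{1-\beta}$. By memorylessness, conditioning on it shifts the sum of the scores by $|K|u\le\ln(1/\alpha)$. The conditional rejection probability is then $\alpha+o(1)$, uniformly in $K$. Dividing by $\alpha$ gives $V_n(\beta)\le\alpha^{1-\beta}+o(1)$.

*Lower bound: erasing.* Fix $A$ with $\mu(A)=\alpha$. Put
$$t=\lceil n^{2/3}\rceil,\qquad s_1=\lfloor\beta n\rfloor-t,\qquad \kappa=1-\frac{s_1}n,\qquad \rho=\frac{\alpha^\kappa-\alpha}{1-\alpha}.$$
Divide the score range into $2^j$ equiprobable intervals. Let $\varphi$ be the conditional probability of $A$ given the interval labels of all $n$ scores. For fixed $n$, martingale convergence gives $\mathbb E\varphi^2\to\alpha$ as $j\to\infty$. Choose $j$ with $\mathbb E\varphi^2\ge\alpha(1-1/n)$.

Write $\mu$ also for the uniform law on label strings. On these strings define $\nu_1$ and $\nu_0$ by the densities
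$$f_1=1-\rho+\rho\,\frac{\varphi}{\alpha},\qquad f_0=1-\rho+\rho\,\frac{1-\varphi}{1-\alpha}.$$
We claim that
$$\nu_b(U)\le\mu(U)^\kappa\qquad\text{for all }U\text{ and }b\in\{0,1\}.\tag{7}$$

Let $p=\mu(U)$. Then $\nu_1(U)\le(1-\rho)p+\rho\min\{p/\alpha,1\}$. This piecewise linear function agrees with the concave function $p^\kappa$ at $0$, $\alpha$ and $1$, so it lies below $p^\kappa$.

Similarly, $\nu_0(U)\le(1-\rho)p+\rho\min\{p/(1-\alpha),1\}$. It suffices to check the breakpoint $p=1-\alpha$. There the required inequality is $1-\alpha(1-\rho)\le(1-\alpha)^\kappa$, or equivalently
$$\frac{1-\alpha^\kappa}{1-\alpha}\ge\frac{1-(1-\alpha)^\kappa}{\alpha}.$$
This holds because $(1-p^\kappa)/(1-p)$ decreases in $p$ and $\alpha\le1-\alpha$. This proves (7).

Shearer's inequality (Chung et al., 1986) states that the projections of a nonempty $U\subseteq\Omega^n$ onto the $m$-subsets of coordinates have sizes with geometric mean at least $|U|^{m/n}$. By the AM–GM inequality, the average of $\mu(U^d)$ over $|d|=s_1$ is at least $\mu(U)^\kappa$. Integrate this and (7) over the level sets of any $g\ge0$. Proposition 3(ii) then shows that both $\nu_b$ are reachable with $D$ uniform among $s_1$-subsets.

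Draw $L\sim\mathrm{Ber}(\alpha)$ and use the witness for $\nu_L$, calling its deleted set $D_1$. The label string has law $\mu$, and $L$ is independent of $D_1$. Given both, the retained labels are i.i.d. The filter samples $(L,D_1)$ conditionally on the observed labels. Since it reads only labels, the retained continuous scores are also i.i.d. given $(L,D_1)$. Moreover,
$$\mathbb P(L=1\mid X\in A)=(1-\rho)\alpha+\rho\,\frac{\mathbb E\varphi^2}{\alpha}\ge\alpha^\kappa-\frac1n.$$

*Lower bound: writing.* Fix $q\ge2$ and relabel the remaining scores using $q$ equiprobable intervals. Let $B$ be the test that replaces each score by its conditional mean on its interval and rejects when the standardized sum is at least $z$. Apply rank matching with one block, the bit $L$, $t$ deletions, and $N=n$. This step also reads only labels, so the combined filter is calibrated.

Here $\delta\le4q\,e^{-t^2/(2q^2n)}\to0$ and $\mathbb P(R\in B)\to\alpha$. By Proposition 2(ii), the outcome of $B$ equals $L$ with probability $1-o(1)$.

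The final residual is i.i.d. By the bivariate central limit theorem, the probability that $B$ disagrees with the Gamma test tends to some $\zeta_q$. The correlation between a score and its interval mean tends to one as $q\to\infty$, so $\zeta_q\to0$. None of these errors depends on $A$. Consequently
$$\liminf_{n\to\infty}V_n(\beta)\ge\alpha^{1-\beta}-\zeta_q/\alpha.$$
Letting $q\to\infty$ completes the proof. ∎
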